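# Sharp rank estimates for functional tensor approximation and low-rank kernel interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chebyshev interpolation approximates the interaction of two well-separated boxes in $\mathbb R^D$ to accuracy $\varepsilon$ with rank $O(\log^D(1/\varepsilon))$, and the result is usually compressed further. We determine how much any such compression can gain. The results apply to all holonomic functions, a class that contains the standard kernels of potential theory, radial basis interpolation and Gaussian processes. For every splitting of the variables into two groups, the $\varepsilon$-rank is $\log^d(1/\varepsilon)$ up to powers of $\log\log(1/\varepsilon)$, where $d$ is an integer determined by the differential equations of the function. For a translation-invariant kernel, the exponent $D$ can be lowered if and only if the kernel satisfies a linear partial differential equation with constant coefficients. For the usual singular radial kernels we also find the exact asymptotics of the Tucker ranks. The leading constant is the capacity of an explicit plane condenser.

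## 1 Introduction

Many algorithms for multivariate functions and dense kernel matrices rest on approximations of the form
$$f(x,y)\approx\sum_{i=1}^R u_i(x)v_i(y),\tag{1}$$
where $x$ and $y$ are groups of variables. When $y$ is a single variable, $R$ is a Tucker rank. When $x$ and $y$ are source and target points, $R$ is the rank of a kernel block. In both cases the cost is governed by the growth of $R$ with $p=\log(1/\varepsilon)$, where $\varepsilon$ is the accuracy.

Saibaba, Minster and Kilmer [1] treat the two cases together. They regard a kernel on a pair of boxes in $\mathbb R^D$ as a function of $2D$ variables. They interpolate it with $n=O(p)$ Chebyshev nodes per variable, as in the black-box fast multipole method [2], and compress the resulting tensor to multirank $(\ell,\dots,\ell)$. This gives a block of rank $\ell^D$, which can be compressed again as a matrix. Their experiments on nine kernels show that the compression is effective, but their bounds are expressed through unknown singular values. This leaves two questions. How small can $\ell$ be compared with $n$? When is the best matrix rank much smaller than $\ell^D$?

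Upper bounds have been studied extensively. Polynomial approximation gives rank $O(p^D)$ [3], with refinements for radial kernels [4] and algebraic domains [5]. Multipole expansions and equivalent densities give $O(p^{D-1})$ for Green's functions [6, 7], and Fernando, Lin and Klöckner [8] compress Taylor expansions using a differential equation supplied by the user. Upper bounds for tensor ranks appear in [9, 10, 11], and bounds based on rational approximation in [12].

Much less is known in the other direction. The lower bounds we are aware of concern the worst member of a class of functions [13], special kernels such as the Hilbert kernel [14], geometries with an explicit singular expansion, or growth with the frequency at fixed accuracy [15]. They do not exclude the possibility that a given kernel, such as the multiquadric, has expansions with a smaller exponent than those in use.

**Contributions and Contents.** We prove lower bounds for individual functions that match the exponents of the upper bounds.

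1. Every unfolding of every holonomic function has rank $p^d$, up to powers of $\log p$, for an explicitly defined integer $d$ (Theorem 1). In particular, each Tucker rank is either bounded or at least $cp/\log^2p$.
2. For a translation-invariant holonomic kernel, the rank lies between $c(p/\log p)^d$ and $Cp^d$. Here $d$ is the dimension of the common zero set of the symbols of all constant-coefficient operators that annihilate the kernel (Theorem 4). For radial kernels, $d$ is $0$, $D-1$ or $D$ (Corollary 5).
3. For a class of radial kernels that includes eight of the nine in [1], we determine the limit of $\ell/p$ (Theorem 6).

The main tool is a quantitative form of Shidlovskii's lemma from transcendental number theory [16]. It holds for arbitrary complex coefficients and for irregular singularities. Its proof adapts, to approximate relations, Shidlovskii's differentiation argument and the use of the Fuchs relation by Bertrand and Beukers [17]. Related estimates have been obtained for counting zeros, under assumptions on the monodromy [18] or the field of definition [19].

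Section 2 collects background material, and Section 3 proves the general estimate. Section 4 applies it to kernels, and Section 5 works out the examples of [1]. Two longer proofs are given in the appendices.

## 2 Background

### 2.1 Unfoldings and numerical rank

All boxes are closed and have nonempty interior. Let $f\not\equiv0$ be analytic in a neighborhood of a box in $\mathbb R^N$. An *unfolding* is a splitting of the variables as $z=(x,y)\in X\times Y$, with $y\in\mathbb R^b$.

Let $R_\infty(\varepsilon)$ be the least $R$ for which (1) holds with uniform error at most $\varepsilon$. The factors may be any bounded measurable complex functions. Define $R_2(\varepsilon)$ in the same way using the $L^2$ norm of normalized Lebesgue measure, so that $R_2\le R_\infty$.

Throughout, $p=\log(1/\varepsilon)$ is sufficiently large. The positive constants $c$ and $C$ depend on $f$ and the boxes, and may change from line to line.

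### 2.2 Holonomic functions

The function $f$ is *holonomic*, or D-finite, if its partial derivatives of all orders span a finite-dimensional space over the field $\mathbb C(z)$ of rational functions. Powers, exponentials, logarithms, error functions, Bessel functions and hypergeometric functions are holonomic. The class is closed under sums, products, derivatives and substitution of algebraic functions [20].

Choose derivatives $f_1=f,f_2,\dots,f_J$ that form a basis of this space, and write $\mathbf f=(f_1,\dots,f_J)^\top$. There are a polynomial $T\ne0$ and polynomial matrices $A_i$ such that
$$T\,\partial_i\mathbf f=A_i\mathbf f,\qquad i=1,\dots,N.\tag{2}$$
After a translation, the origin is an interior point of the box and $T(0)\ne0$.

Let $\mathbb A$ be the algebra of operators $L=\sum c_{\alpha\beta}z^\alpha\partial^\beta$. The *degree* of a monomial is $|\alpha|+|\beta|$, and $\|L\|=\sum|c_{\alpha\beta}|$. We use the same coefficient norm for polynomials and polynomial vectors. If one of $L,L'$ has degree at most $k$ and the other has degree at most $m$, the Leibniz rule gives
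$$\|LL'\|\le(1+m)^k\|L\|\,\|L'\|.\tag{3}$$

For an unfolding, define
$$H(m)=\dim_{\mathbb C(y)}\operatorname{span}\{\partial_y^\beta f:\ |\beta|\le m\}.$$
The coefficients here may depend on $y$ but not on $x$. This is the Hilbert function of a cyclic module over $\mathbb C(y)\langle\partial_y\rangle$, whose associated graded ring is a polynomial ring in $b$ variables. Hence $H$ is eventually a polynomial, of some degree $d\le b$. We call $d$ the *differential dimension* of the unfolding.

We have $d<b$ exactly when $f$ satisfies a nontrivial equation $P(y,\partial_y)f=0$ with polynomial coefficients.

### 2.3 Classical results

**(F1) Bernstein's functional equation** [21, 22]. For each $i$ there are a polynomial $b_i(s)\ne0$ and an operator $L_i(s)\in\mathbb A[s]$ such that
$$b_i(s)\,T^sf_i=L_i(s)\,T^{s+1}f_i\qquad\text{for all integers }s.$$
This holds for any element of a holonomic module. It applies here because, by (2), the operators of degree at most $m$ map $f_i$ into a space of dimension $O(m^N)$.

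**(F2) Gröbner bases** [23]. For a lexicographic monomial order, every left submodule $\mathcal U$ of a finitely generated free $\mathbb A$-module has a finite Gröbner basis. Reduction by this basis defines a linear projection $\operatorname{NF}$ with kernel $\mathcal U$. It maps each monomial to a combination of monomials that are no larger.

**(F3) The Remez inequality** [24]. If $E\subset[-1,1]^N$ has positive measure, then $\|Q\|\le C^m\sup_E|Q|$ for all polynomials of degree at most $m$, where $m\geq1$ and $C$ depends only on $E$.

**(F4) The Hukuhara–Turrittin–Levelt theorem** [25, Chapter 3]. Let $B(z)$ be a rational matrix and let $s\in\mathbb C\cup\{\infty\}$. There is an integer $q\ge1$ with the following property. Put $z=s+t^q$, or $z=t^{-q}$ if $s=\infty$. Then a substitution $\widetilde u=G(t)u$ transforms $u'=Bu$ into
$$\frac{d\widetilde u}{dt}=\bigl(\Lambda(t)+O(1/t)\bigr)\widetilde u,$$
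where $\Lambda$ is diagonal with entries in $t^{-2}\mathbb C[t^{-1}]$. The matrix $G$ is invertible for small $t\ne0$. By truncating the formal transformation at a high order, we may take its entries to be Laurent polynomials.

## 3 Ranks of functional tensor approximations

### 3.1 Main result

**Theorem 1.** *Let $f\not\equiv0$ be holonomic and analytic in a neighborhood of $X\times Y$, and let $d$ be the differential dimension of the unfolding. Then*
$$c\,\frac{p^d}{(\log p)^{b+d}}\le R_2(\varepsilon)\le R_\infty(\varepsilon)\le Cp^d.$$

Thus $\log R_\infty/\log p$ always converges to an integer. The theorem covers the ranks of the Tucker, tensor train and hierarchical formats, since each of them is the rank of an unfolding. For a Tucker rank we have $b=1$. Either $d=0$, and the proof below shows that $f$ has finite exact rank in that mode, or the rank is at least $cp/\log^2p$.

The same bounds hold for entrywise approximation of the tensor of values on a Chebyshev grid with $Cp\le n\le e^p$ nodes per variable. Indeed, interpolation preserves rank and turns an entrywise error $\varepsilon$ into a uniform error $O(\varepsilon\log^Nn)$.

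Analyticity alone would not suffice. For $0<\theta<1$, the entire kernel $\sum_{k\geq1}e^{-k^{1/\theta}}\cos k(x-y)$ on $[0,2\pi]^2$ has rank of order $p^\theta$.

### 3.2 Stability estimates

A low-rank approximation forces $f$ to satisfy differential equations in $y$ approximately. We show that a sufficiently accurate equation must be close to an exact one. Let $\Omega$ be a closed polydisc centered at the origin, in a neighborhood of which $f$ is holomorphic.

**Proposition 2.** *There is a constant $C$ such that every polynomial vector $Q$ of degree at most $m$, where $m\ge2$, satisfies*
$$\|Q\|\le m^{Cm}\sup_\Omega|Q\cdot\mathbf f|.\tag{4}$$

The proof is in Appendix A. The Padé approximants of $e^z$ show that a factor of this size is necessary.

Next we pass from polynomials to operators. Select any subset of the generators $z_1,\dots,z_N,\partial_1,\dots,\partial_N$. Let $\mathbb B_m$ be the span of the monomials of degree at most $m$ in the selected generators.

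**Lemma 3.** *For each $m\ge2$ there is a subspace $\mathcal P_m\subset\mathbb B_{Cm}$ with $\dim\mathcal P_m=\dim(\mathbb B_mf)$ such that*
$$\|P\|\le m^{Cm}\sup_\Omega|Pf|\qquad\text{for all }P\in\mathcal P_m.\tag{5}$$

*Proof.* Choose $k_0$ so that no $b_i$ in (F1) vanishes at an integer below $-k_0$. Put $g_0=f$ and $g_i=T^{-k_0}f_i$ for $1\leq i\leq J$. Iterating (F1) and using (3), we obtain, for $k\ge k_0+2$,
$$T^{-k}f_i=L_{ik}\,g_i,\qquad\deg L_{ik}\le Ck,\qquad\|L_{ik}\|\le k^{Ck}.\tag{6}$$

In the free module with basis $e_0,\dots,e_J$, let
$$\mathcal U=\Bigl\{\sum L_ie_i:\ \sum L_ig_i=0\Bigr\}.$$
Order the monomials lexicographically, treating the $e_i$ as variables. From largest to smallest, list $e_J,\dots,e_1$, the unselected generators, the selected generators, and $e_0$. Fix a Gröbner basis of $\mathcal U$. Give the variables positive integer weights that decrease rapidly along this list. Then the leading monomial of each basis element has strictly larger weight than its other monomials.

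One reduction step replaces a monomial of weight $\omega$ by a combination of monomials of weight at most $\omega-1$. This includes the commutator terms, because all weights are positive. By (3), the combination has norm at most $(1+\omega)^C$. Induction on $\omega$ gives
$$\deg\operatorname{NF}(L)\le Cm,\qquad\|\operatorname{NF}(L)\|\le m^{Cm}\|L\|\qquad\text{if }\deg L\le m.\tag{7}$$
This is an elementary instance of the continuity of division, cf. [26].

By the choice of order, $\operatorname{NF}(\mathbb B_me_0)=\mathcal P_me_0$ for some subspace $\mathcal P_m\subset\mathbb B_{Cm}$. The map $P\mapsto Pf$ is a bijection from $\mathcal P_m$ onto $\mathbb B_mf$.

Let $P\in\mathcal P_m$. By (2), we can write $Pf=T^{-k}Q\cdot\mathbf f$ with $k_0+2\le k\le Cm$ and $\deg Q\le Cm$. Proposition 2 gives $\|Q\|\le m^{Cm}\sup_\Omega|Pf|$. By (6), the element $Pe_0-\sum_iQ_iL_{ik}e_i$ lies in $\mathcal U$. Since $Pe_0$ is already in normal form,
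$$Pe_0=\operatorname{NF}\Bigl(\sum_iQ_iL_{ik}e_i\Bigr).$$
Now (6) and (7) give (5). ∎

### 3.3 Proof of Theorem 1

*Upper bound.* Partition $Y$ into a fixed number of small boxes. On each of them, the Taylor expansion in $y$ about the center $y_0$ converges geometrically, uniformly in $x\in X$. Degree $m=O(p)$ therefore gives error $\varepsilon$.

Every determinant $\det[\partial_y^{\beta_j}f(x_i,y)]$ of order $H(m)+1$ with $|\beta_j|\le m$ vanishes identically in $y$. Hence the Taylor coefficients $\partial_y^\beta f(\cdot,y_0)$ with $|\beta|\leq m$ span a space of dimension at most $H(m)$. It follows that $R_\infty\le CH(m)\le Cp^d$.

*Reduction to a polynomial approximant.* Let $g$ have rank $R=R_2(\varepsilon)$ and $L^2$ error at most $\varepsilon$. Let $\rho$ be the radius of $\Omega$, chosen so small that $[-\rho,\rho]^N\subset X\times Y$. Let $\Pi_M$ be the orthogonal projection on this cube onto the polynomials of degree less than $M$ in each variable.

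The projection is a tensor product, so it does not increase rank. Expansion in Legendre polynomials shows that
$$\sup_{2\Omega}|\Pi_Mu|\le C_0^M\|u\|_{L^2},$$
where the measure on the cube is normalized and $C_0>1$ depends only on $N$.

For sufficiently small $\rho$, the Taylor polynomial of $f$ of total degree $M-1$ has error $O((2C_0)^{-M})$ on $2\Omega$. Since $\Pi_M$ reproduces this polynomial, $\sup_{2\Omega}|f-\Pi_Mf|\le C2^{-M}$. Taking $M=\lfloor p/\log(2C_0)\rfloor$, we obtain
$$\widetilde g=\Pi_Mg=\sum_{i=1}^Ru_i(x)v_i(y),\qquad\sup_{2\Omega}|f-\widetilde g|\le C2^{-M}.\tag{8}$$
The factors are polynomials of degree less than $M$ in each variable.

*Dimension count.* Apply Lemma 3 with the generators $y_j$ and $\partial_{y_j}$. Let $m=\lfloor cp/\log p\rfloor$, with $c$ small. If $P\in\mathcal P_m$ and $P\widetilde g=0$, then (5), (8) and Cauchy's estimates give
$$\|P\|\le m^{Cm}\sup_\Omega|P(f-\widetilde g)|\le m^{Cm}2^{-M}\|P\|\le\tfrac12\|P\|.\tag{9}$$
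Thus $P\mapsto P\widetilde g=\sum_iu_i\,Pv_i$ is injective on $\mathcal P_m$. Each $Pv_i$ is a polynomial of degree $O(p)$ in $b$ variables, so $\dim\mathcal P_m\le CRp^b$.

On the other hand, take $H(\lfloor m/2\rfloor)$ derivatives $\partial_y^\beta f$ of order at most $m/2$ that are independent over $\mathbb C(y)$. Their products with the monomials in $y$ of degree at most $m/2$ are independent over $\mathbb C$ and lie in $\mathbb B_mf$. Hence $\dim\mathcal P_m\ge cm^{b+d}$. We conclude that $R\ge cm^{b+d}/p^b$, which is the lower bound. ∎

## 4 Application: low-rank kernel approximations

### 4.1 Matrix rank of a kernel block

Let $\mathcal B_s,\mathcal B_t\subset\mathbb R^D$ be the source and target boxes, and let $f(x,y)=\kappa(x-y)$. Assume that $\kappa\not\equiv0$ is holonomic and analytic near $\mathcal B_s-\mathcal B_t$. Define
$$\mathcal J=\{P\in\mathbb C[\xi]:P(\partial)\kappa=0\},\qquad\mathcal V=\{\xi\in\mathbb C^D:P(\xi)=0\text{ for all }P\in\mathcal J\}.$$
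The equations are required only near $\mathcal B_s-\mathcal B_t$, so fundamental solutions are included.

**Theorem 4.** *With $d=\dim\mathcal V$,*
$$c\,(p/\log p)^d\le R_2(\varepsilon)\le R_\infty(\varepsilon)\le Cp^d.$$
*In particular, the rank is $O(p^{D-1})$ if $\kappa$ satisfies a nontrivial linear equation with constant coefficients, and at least $c(p/\log p)^D$ otherwise.*

*Proof.* The dimension over $\mathbb C$ of the span of $\{\partial^\beta\kappa:|\beta|\le m\}$ is the affine Hilbert function of $\mathcal J$. It is therefore of order $m^d$. The upper bound follows by Taylor expansion as before.

For the lower bound, translate $x$ and $y$ separately so that both boxes contain the origin in their interior and the polynomial $T$ for $\kappa$ is nonzero there. Apply Lemma 3 to $\kappa$ with the generators $\partial_1,\dots,\partial_D$. Take $\widetilde g$ from (8) and $m=\lfloor cp/\log p\rfloor$.

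We have $P(\partial)\kappa(x)=P(-\partial_y)f(x,y)|_{y=0}$. The argument in (9) therefore shows that $P\mapsto P(-\partial_y)\widetilde g|_{y=0}$ is injective on $\mathcal P_m$. Its range lies in $\operatorname{span}\{u_1,\dots,u_R\}$, so $R\ge\dim\mathcal P_m\ge cm^d$. ∎

The logarithm cannot be removed. The Gaussian kernel has $d=D$. It factors as $e^{-|x|^2}e^{-|y|^2}e^{2x\cdot y}$, and truncating the series of the last factor gives rank $O((p/\log p)^D)$.

### 4.2 Radial kernels

**Corollary 5.** *In Theorem 4, let $D\ge2$ and let $\kappa$ be radial. Exactly one of the following holds.*

1. *The kernel is a polynomial, and $d=0$.*
2. *The kernel is not a polynomial, $q(\Delta)\kappa=0$ for some polynomial $q\ne0$, and $d=D-1$.*
3. *There is no such $q$, and $d=D$.*

*Proof.* The operators $z_i\partial_j-z_j\partial_i$ annihilate $\kappa$. Taking commutators with them shows that $\mathcal J$ is invariant under infinitesimal rotations. Hence $\mathcal V$ is invariant under $SO(D,\mathbb C)$.

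The orbit of every nonzero vector has dimension $D-1$. Thus $d\ge D-1$ unless $\mathcal V=\{0\}$. By the Nullstellensatz, the latter means that $\kappa$ is a polynomial.

Each quadric $\xi\cdot\xi=\lambda$ with $\lambda\ne0$ is a single orbit. If $\mathcal V\ne\mathbb C^D$, it contains only finitely many of them. Then $\xi\cdot\xi$ takes finitely many values on $\mathcal V$, and the Nullstellensatz gives $q(\xi\cdot\xi)\in\mathcal J$ for some $q\neq0$. Conversely, such a $q$ forces $d\le D-1$. ∎

### 4.3 Exact asymptotics of the Tucker ranks

We now determine the leading constant for one mode. Let $D\ge2$ and $\kappa(z)=\psi(|z|^2+\gamma)$, where $\gamma\ge0$ and $|x-y|^2+\gamma>0$ on $\mathcal B_s\times\mathcal B_t$. Assume that $\psi$ has one of the forms
$$\begin{aligned}\psi(t)&=t^s\phi_1(t)+\phi_2(t),&&s\in\mathbb R\setminus\{0,1,2,\dots\},\\ \psi(t)&=t^s\phi_1(t)\log t+\phi_2(t),&&s\in\{0,1,2,\dots\},\end{aligned}\tag{10}$$
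where $\phi_1,\phi_2$ are entire and $\phi_1(0)\ne0$. Holonomicity is not needed in this subsection.

Let $E$ be the range of $x_1$. As the other variables move, the singularities of the kernel in the complex $x_1$-plane sweep out a pair of conjugate rectangles,
$$F=\Bigl\{y_1\pm i\Bigl(\gamma+\sum_{j\ge2}(x_j-y_j)^2\Bigr)^{1/2}:\ x\in\mathcal B_s,\ y\in\mathcal B_t\Bigr\}.$$
The capacity of the condenser $(E,F)$ is defined by [27]
$$\frac1{\operatorname{cap}(E,F)}=\min_\sigma\iint\log\frac1{|z-w|}\,d\sigma(z)\,d\sigma(w).$$
Here $\sigma=\mu_E-\mu_F$, where $\mu_E$ and $\mu_F$ are probability measures on $E$ and $F$.

**Theorem 6.** *For the unfolding that separates $x_1$ from the other $2D-1$ variables,*
$$\lim_{\varepsilon\to0}\frac{R_\infty(\varepsilon)}{\log(1/\varepsilon)}=\operatorname{cap}(E,F).$$

The proof is in Appendix B, and the other modes follow by symmetry. The ranks in all modes can be attained simultaneously. Indeed, an $\ell$-dimensional subspace admits a projection of norm at most $\ell$, and multiplying the error by a power of $p$ does not affect the limit.

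By Bernstein's theorem on polynomial approximation, Chebyshev interpolation needs $n\sim p/\log\varrho$ nodes in this mode. Here $\varrho$ is the parameter of the largest open Bernstein ellipse of $E$ that avoids $F$. The best possible compression ratio therefore satisfies
$$\ell/n\longrightarrow\operatorname{cap}(E,F)\log\varrho.$$
The limit does not depend on $s$, $\phi_1$ or $\phi_2$.

## 5 Examples

**Test functions.** Three trivariate functions are used in [1]. The function $\sin(z_1+z_2z_3)$ has exact rank two in its first mode and $d=1$ in the others. The Runge function $(1+25|z|^2)^{-1}$ has $d=1$ in every mode, because its poles in one variable move with the other variables. The function $\tanh(3(z_1+z_2+z_3))$ is not holonomic, but it is rational in the variables $e^{6z_j}$, so the same conclusion applies.

**Kernels.** The table gives the exponent $d$ for the nine kernels of [1], with $r=|x-y|$. It equals $D$ except in the cases listed in the second column.

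| Kernel | $d=D-1$ exactly when | $d$ for $D=2$ | $d$ for $D=3$ |
|---|---|---|---|
| $1/r$ | $D$ is odd | 2 | 2 |
| $1/r^2$ | $D\ge4$ is even | 2 | 3 |
| $-\log r$, $\ r^2\log r$ | $D$ is even | 1 | 3 |
| Multiquadric, Gaussian | never | 2 | 3 |
| Matérn $1/2$, $3/2$, $5/2$ | $D$ is odd | 2 | 2 |

The first three rows follow from Corollary 5 and the identities
$$\Delta r^a=a(a+D-2)r^{a-2},\quad\Delta\log r=(D-2)r^{-2},\quad\Delta(r^2\log r)=2D\log r+D+2.$$

In the variable $t=r^2$, the equation $q(\Delta)\kappa=0$ has no finite singular point other than $t=0$. This excludes the multiquadric, which has a branch point at a negative $t$. Applied to a Gaussian, $q(\Delta)$ produces a polynomial factor of degree exactly $2\deg q$, so the result is nonzero.

The Matérn functions $M_\nu=r^\nu K_\nu(r)$ satisfy
$$(\Delta-1)M_\nu=-(2\nu+D-2)M_{\nu-1}.$$
The functions $M_\nu,M_{\nu-1},\dots$ are independent by their behavior at infinity. Hence $d=D-1$ exactly when $\nu+D/2$ is a positive integer.

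All kernels in the table except the Gaussian have the form (10). The seven with $\gamma=0$ have asymptotically equal Tucker ranks, although their matrix ranks grow with different exponents. When $d=D$, the second compression of the rank-$\ell^D$ approximation gains at most a factor $O(\log^Dp)$. When $d=D-1$, it gains a factor of at least $cp$.

## 6 Conclusions and future work

For holonomic functions, the exponent of every numerical rank is determined by exact differential equations. For a translation-invariant holonomic kernel, Chebyshev interpolation already has the optimal exponent unless the kernel satisfies an equation with constant coefficients. For the standard singular radial kernels, Tucker compression gains a constant factor given by a problem in plane potential theory.

The results are asymptotic in $\varepsilon$, for a fixed function and fixed boxes. The proof of Proposition 2 uses compactness and gives no explicit constant. It would be useful to make the dependence on the dimension, the separation and the frequency explicit. We have also not determined the exact power of $\log p$ for each function, or the leading constant of the matrix rank.

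## Appendix A. Proof of Proposition 2

### A.1 One variable

Let $N=1$ and $T\mathbf f'=A\mathbf f$. We use only this equation and the independence of the components of $\mathbf f$ over $\mathbb C(z)$.

If (4) fails, there is a sequence of polynomial vectors $Q=Q_j$ of degree at most $m=m_j$ such that
$$\|Q\|=1,\qquad\sup_\Omega|Q\cdot\mathbf f|\le m^{-jm}.$$
Independence forces $m\to\infty$. Call a sequence *negligible* if, for every fixed $K$, it is eventually at most $m^{-Km}$ in modulus. All constants below are independent of $j$.

For vectors $u,v$, write $|u|$ for the Euclidean norm and $[u]$ for the complex line through $u$. Put
$$\operatorname{ar}(u,v)=\bigl(|u|^2|v|^2-|\langle u,v\rangle|^2\bigr)^{1/2}.$$
This is the Euclidean norm of the list of $2\times2$ minors of $(u,v)$.

**Step 1: an almost invariant line.** Define $\mathcal DQ=TQ'+A^\top Q$, so that $\mathcal DQ\cdot\mathbf f=T(Q\cdot\mathbf f)'$. For $i\le J$, the vector $\mathcal D^iQ$ has degree $O(m)$ and norm at most $m^{C}$. By Cauchy's estimates, $\mathcal D^iQ\cdot\mathbf f$ is negligible on $\frac12\Omega$. Put
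$$W_0=1,\qquad W_k=Q\wedge\mathcal DQ\wedge\dots\wedge\mathcal D^{k-1}Q.$$
We have $\|W_1\|=1$ and $W_{J+1}=0$. After passing to a subsequence, there is thus a fixed $k\ge1$ for which $\|W_k\|\ge m^{-Cm}$ and $\|W_{k+1}\|$ is negligible.

Let $W=W_k/\|W_k\|$. Each term of the contraction $\iota_{\mathbf f}W$ contains a factor $\mathcal D^iQ\cdot\mathbf f$. Therefore
$$\iota_{\mathbf f}W\ \text{ is negligible on }\tfrac12\Omega.\tag{11}$$

Extend $\mathcal D$ to $k$-vectors by the Leibniz rule. It takes the form $\mathcal DW=T(W'-BW)$, where $B$ is a fixed rational matrix and $TB$ is a polynomial matrix. We have $\mathcal DW_k=W_{k-1}\wedge\mathcal D^kQ$. Splitting off the component of $\mathcal D^kQ$ orthogonal to $Q,\dots,\mathcal D^{k-1}Q$ gives the pointwise identity
$$\operatorname{ar}(W_k,\mathcal DW_k)=|W_{k-1}|\,|W_{k+1}|.$$
The $2\times2$ minors of $(W,\mathcal DW)$ are thus negligible on the unit circle. They are polynomials of degree $O(m)$, so their norms are negligible.

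Let $w$ be a coordinate of $W$ of largest norm. Let $h$ be the corresponding coordinate of $W'-BW$, divided by $w$. Denote by $S$ the zero set of $T$, and by $Z$ the set of zeros of the nonzero coordinates of $W$. Then $Z$ has $O(m)$ points. Put $\delta=m^{-K}$, where the constant $K$ is fixed in Step 3, and let
$$\Gamma=\{z:\ |z|\le1/\delta,\ \operatorname{dist}(z,Z\cup S)\ge\delta\}.$$
For $z\in\Gamma$, each root $a$ of $w$ satisfies $|z-a|/(1+|a|)\ge\delta/(2+|z|)$. Factoring $w$ therefore gives $|w|\ge m^{-Cm}$ on $\Gamma$. Dividing the minors by $Tw$, we obtain
$$W'=(B+h)W+e,\qquad|e|\le\eta|W|,\qquad|W|\ge m^{-Cm}\quad\text{on }\Gamma,\tag{12}$$
where $\eta$ is negligible. The rational function $h$ has no poles on $\Gamma$.

**Step 2: circles around the singular points.** Put
$$\chi=\partial_z\log|W|^2-h=\frac{\langle W',W\rangle}{|W|^2}-h.$$
Fix $s\in S\cup\{\infty\}$, and take $q$, $z(t)$, $G$ and $\Lambda$ from (F4). We claim that there is a radius $\tau\in[m^{-20},m^{-10}]$ such that the image of the circle $|t|=\tau$ lies in the interior of $\Gamma$ and
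$$\operatorname{Re}\frac1{2\pi i}\oint_{|t|=\tau}\chi(z(t))\,z'(t)\,dt\ge-C.\tag{13}$$

Let $\widetilde W=G(t)W(z(t))$ and $\widetilde h=h(z(t))z'(t)$. The coordinates of $\widetilde W$ are Laurent polynomials with exponents $O(m)$. Call $\tau$ *good* if the circle has distance at least $\tau/m^2$ from the zeros of the nonzero coordinates of $\widetilde W$, and from all $t$ with $z(t)\in Z$. The other radii have measure $O(1/m)$ with respect to $d\tau/\tau$. If $K>20q+2$, good circles map into the interior of $\Gamma$.

On a good circle, (12) and (F4) give
$$\widetilde W'=(\Lambda+\widetilde h)\widetilde W+O(|\widetilde W|/\tau).\tag{14}$$
The logarithmic derivative of each nonzero coordinate is $O(m^3/\tau)$ there. Hence
$$|(\Lambda+\widetilde h)\widetilde W|\le M|\widetilde W|,\qquad M=Cm^3/\tau.$$
Distinct diagonal entries of $\Lambda$ differ by at least $c\tau^{-2}$, which is much larger than $M$. At each point of the circle, exactly one of the distinct entries, say $\lambda$, therefore satisfies $|\lambda+\widetilde h|\le M$. By continuity it is the same entry on the whole circle.

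Every entry $\lambda_a\ne\lambda$ satisfies $|\lambda_a-\lambda|\le2|\lambda_a+\widetilde h|$, and hence $|\lambda_a-\lambda|\le C\tau^2|\lambda_a+\widetilde h|^2$. It follows that
$$|\langle(\Lambda-\lambda)\widetilde W,\widetilde W\rangle|\le C\tau^2M^2|\widetilde W|^2\le Cm^6|\widetilde W|^2.$$
Since $\lambda$ has no residue, (14) now yields
$$\frac1{2\pi i}\oint_{|t|=\tau}\bigl(\partial_t\log|\widetilde W|^2-\widetilde h\bigr)\,dt=O(1+m^6\tau)=O(1).\tag{15}$$

It remains to remove $G$. For a Laurent polynomial vector $U$, let $n_U(\tau)$ be the derivative, with respect to $\log\tau$, of the mean of $\log|U|$ on $|t|=\tau$. This mean is convex in $\log\tau$, so $n_U$ lies between the extreme exponents of $U$.

The left side of (13) differs from the real part of (15) by $n_{W\circ z}-n_{\widetilde W}$, which is $O(m)$ at all radii. The integral of this difference against $d\tau/\tau$ over $[m^{-20},m^{-10}]$ is $O(\log m)$, because $G$ and $G^{-1}$ are bounded by $m^{C}$ in that range. The bad radii contribute $O(1)$ to the integral. The average over the good radii is therefore $O(1)$, and some good radius satisfies (13).

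**Step 3: a uniform area bound.** For each $s\in S\cup\{\infty\}$, remove from the Riemann sphere the disc about $s$ bounded by the circle chosen in Step 2. Remove also the discs of radius $\delta$ about the points of $Z$. Call the remaining region $\Sigma$, so that $\Sigma\subset\Gamma$.

The function $h$ is holomorphic on $\Sigma$, and
$$\partial_{\bar z}\partial_z\log|W|^2=\frac{\operatorname{ar}(W,W')^2}{|W|^4}.$$
Stokes' theorem gives
$$\frac1\pi\int_\Sigma\frac{\operatorname{ar}(W,W')^2}{|W|^4}\,dA=\operatorname{Re}\frac1{2\pi i}\oint_{\partial\Sigma}\chi\,dz.$$
The circles about the points $s$ are negatively oriented in the variable $t$. By (13), each contributes at most $C$.

On the remaining arcs, (12) gives $|\chi|\le m^{C_1}$, where $C_1$ depends only on $B$ and the integers $q$. These arcs have total length $O(m\delta)$. Fix $K$ larger than $C_1+2$ and all the numbers $20q+2$. The arcs then contribute $o(1)$, and
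$$\int_\Sigma\frac{\operatorname{ar}(W,W')^2}{|W|^4}\,dA\le C.\tag{16}$$

**Step 4: passage to the limit.** Pass to a subsequence with $\sum_jm_j\delta_j<\infty$. By the Borel–Cantelli lemma, almost every horizontal or vertical line meets the discs about $Z$ for only finitely many $j$. Call such lines *clear*. Choose a point $z_0\notin S$ where two clear lines cross, and a further subsequence along which $[W(z_0)]$ converges. Let $u$ solve $u'=Bu$, with $[u(z_0)]$ equal to the limit.

Consider a path from $z_0$ in $\mathbb C\setminus S$ made of segments of clear lines. It lies in $\Gamma$ for large $j$. By (12), along this path $W\exp(-\int h)$ solves the equation for $u$ with relative error $\eta$. Gronwall's inequality gives $[W]\to[u]$ along the path.

Every loop at $z_0$ is homotopic to such a path, so $[u]$ is single valued on $\mathbb C\setminus S$. Moreover, $[W]\to[u]$ almost everywhere. By (12), the integrand in (16) converges almost everywhere to $\operatorname{ar}(u,u')^2/|u|^4$. Fatou's lemma shows that the holomorphic map $[u]$ into projective space has finite Fubini–Study area.

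A holomorphic map of finite area from a punctured disc into projective space extends over the puncture. Thus $[u]$ extends to the Riemann sphere, and $[u]=[W_\infty]$ for a nonzero polynomial $k$-vector $W_\infty$.

By (11) and the lower bound in (12), $\iota_{\mathbf f}W_\infty=0$ almost everywhere on $\frac12\Omega$, and hence identically. Every coordinate of $W_\infty$ occurs, up to sign, as the coefficient of some $f_i$ in one of these equations. At least one equation is therefore a nontrivial polynomial relation among $f_1,\dots,f_J$. This contradiction proves (4) for $N=1$.

### A.2 Several variables

For $v\in[-1,1]^N$, the vector $\mathbf f(tv)$ satisfies a linear system with rational coefficients in $t$, because $T(0)\ne0$. We claim that its components are independent over $\mathbb C(t)$ for almost every $v$.

Fix $k$. The relation $\sum_iq_i(t)f_i(tv)=0$, with $\deg q_i\le k$, is a homogeneous linear system for the coefficients of the $q_i$. Its entries are Taylor coefficients in $t$, so they are polynomials in $v$. Suppose it has a nonzero solution for a set of $v$ of positive measure. Then all maximal minors vanish identically, and there is a nonzero solution $q_i(t,v)$ that is polynomial in $v$. Fixing a generic $t\ne0$ and substituting $v=z/t$ contradicts independence over $\mathbb C(z)$. Taking the union over $k$ proves the claim.

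For a positive integer $K$, let $E_K$ be the set of $v\in[-1,1]^N$ such that
$$|Q(v)|\le m^{Km}\sup_\Omega|Q\cdot\mathbf f|$$
for all $m\ge2$ and all $Q$ of degree at most $m$. Each $E_K$ is closed. The one-variable result, applied to $Q(tv)$ and evaluated at $t=1$, shows that their union has full measure. Some $E_K$ thus has positive measure, and (F3) gives (4). ∎

## Appendix B. Proof of Theorem 6

Let $F_+$ be the upper rectangle of $F$, and put $\mathcal I=1/\operatorname{cap}(E,F)$. The unfolding has the same ranks as the kernel $\psi((x-w)(x-\bar w))$ on $E\times F_+$.

For a kernel on this set, let $\delta_j$ be the best uniform error at rank $j$. Let $V_k$ be the largest modulus of a $k\times k$ determinant of kernel values. Then
$$\prod_{j=0}^{k-1}\delta_j\le V_k\le k^k\prod_{j=0}^{k-1}\delta_j.\tag{17}$$
The first inequality holds because cross approximation on a maximal $j\times j$ determinant has error at most $V_{j+1}/V_j$, cf. [28]. The second holds because singular value number $j+1$ of any $k\times k$ submatrix is at most $k\delta_j$.

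For $\lambda\in\mathbb C$, define $\psi_\lambda(t)=t^s\phi_1(\lambda t)$ in the first case of (10), and $\psi_\lambda(t)=t^s\phi_1(\lambda t)\log t$ in the second.

**Step 1: the upper bound.** We use the following estimate of widths [13]. Let $\mathcal G\supset E$ be a bounded domain with smooth boundary. The unit ball of $H^\infty(\mathcal G)$ can be approximated on $E$ by a $j$-dimensional space with uniform error at most
$$\exp\bigl(-j/\operatorname{cap}(E,\partial\mathcal G)+o(j)\bigr).$$
Exhaust $\mathbb C\setminus F$ by such domains, and recall that the point at infinity has zero capacity. Any locally bounded family of holomorphic functions on $\mathbb C\setminus F$ then has rank at most $(1+o(1))p/\mathcal I$ on $E$. A locally bounded family of entire functions has rank $o(p)$, by Taylor expansion.

Fix an interior point $w_0$ of $F_+$. Put $t=(x-w)(x-\bar w)$ and $t_0=(x-w_0)(x-\bar w_0)$. Since $F_+$ is convex, $(t/t_0)^s$ and $\log(t/t_0)$ extend holomorphically in $x$ to $\mathbb C\setminus F$. They are locally bounded there, uniformly in $w$.

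The factors $t_0^s$ and $\log t_0$ depend only on $x$. Writing $t^s=t_0^s(t/t_0)^s$ or $\log t=\log(t/t_0)+\log t_0$, we obtain
$$\log\delta_j\le-\mathcal Ij+o(j),\qquad\log V_k\le-\tfrac12\mathcal Ik^2+o(k^2).\tag{18}$$
These bounds hold for $\psi$, and uniformly for $\psi_\lambda$ with $|\lambda|\le2$.

**Step 2: the model kernel.** We show that
$$\log V_k(\psi_0)\ge-\tfrac12\mathcal Ik^2-o(k^2).\tag{19}$$
We may assume that $\phi_1(0)=1$. Let $O$ be the interior of $F_+$ and $O^*$ its mirror image.

Consider first $\psi_0=t^s$. For a finitely supported complex measure $\mu$ on $E$, the function
$$u(w,w')=\int(x-w)^s(x-w')^s\,d\mu(x)$$
satisfies
$$u_{ww'}+\frac{s}{w-w'}(u_w-u_{w'})=0\quad\text{on }O\times O^*.$$
On the slice $w'=\bar w$ this is an elliptic equation. Its coefficients are holomorphic on $O\times O^*$, and $O$ is simply connected. Under these conditions, Vekua's theorem [29, Chapter I] states that every solution on $O$ extends holomorphically to $O\times O^*$. The extension is continuous by the closed graph theorem. Hence, on each compact subset of $O\times O^*$,
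$$|u|\le C\Theta,\qquad\text{where }\Theta=\sup_{w\in F_+}\Bigl|\int\psi_0(|x-w|^2)\,d\mu(x)\Bigr|.$$

Put $d\nu=|x-w_0|^{2s}d\mu$ and $\nu_j=\int(x-w_0)^{-j}d\nu$. Near $w_0$,
$$u(w,\bar w_0)=\sum_{j\ge0}\frac{(-s)_j}{j!}\,\nu_j(w-w_0)^j.$$
The series $\sum_j j!\,z^j/(-s)_j={}_2F_1(1,1;-s;z)$ continues holomorphically to $\mathbb C\setminus[1,\infty)$. By the contour integral for Hadamard products, coefficientwise multiplication by this series is a continuous operator on holomorphic functions on the convex set $O$. It maps $u(\cdot,\bar w_0)$ to
$$\nu_0+(w-w_0)\int\frac{d\nu(x)}{x-w}.$$
The same argument applies to $u(w_0,\cdot)$. Therefore, for every compact $F''\subset O\cup O^*$,
$$\sup_{w\in F''}\Bigl|\int\frac{d\nu(x)}{x-w}\Bigr|\le C\Theta.\tag{20}$$

If $\psi_0=t^s\log t$, then $\int\psi_0(|x-w|^2)\,d\mu$ is polyharmonic of order $s+1$ in $O$. Differentiating it $s+1$ times with respect to $(\operatorname{Im}w)^2$ gives $s!\int|x-w|^{-2}d\mu$. Interior estimates bound this by $C\Theta$ on compact subsets of $O$. The power case with exponent $-1$, on a slightly smaller rectangle, gives (20) with $d\nu=|x-w_0|^{-2}d\mu$.

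Now take distinct points $x_1,\dots,x_k\in E$ and $w_1,\dots,w_k\in F''$. Given a rank-$j$ approximation of the model kernel, apply (20) to the measures on $\{x_i\}$ that annihilate its $j$ factors in $x$. These measures form a subspace of codimension at most $j$. Singular value number $j+1$ of the Cauchy matrix $[1/(x_i-w_l)]$ is therefore at most $Ck\delta_j$. By Cauchy's determinant formula and (17),
$$\frac{\prod_{i<l}|x_i-x_l|\,|w_i-w_l|}{\prod_{i,l}|x_i-w_l|}\le(Ck)^kV_k(\psi_0).$$

Let $F''$ be a pair of smaller rectangles, and draw the points independently from the minimizing measures of $(E,F'')$. The expected logarithm of the left side is $-k^2/(2\operatorname{cap}(E,F''))+O(k)$. As the smaller rectangles expand to $F$, their capacity tends to $\operatorname{cap}(E,F)$. This proves (19).

**Step 3: deformation to the model.** Suppose that $\liminf R_\infty/p<1/\mathcal I$. Shrink $E$ and $F_+$ slightly about their centers, to $E'$ and $F_+'$, so that the strict inequality persists with $\mathcal I'=1/\operatorname{cap}(E',F')$. Choose $\lambda_0\in(0,1)$ such that $\sqrt\lambda E'\subset E$ and $\sqrt\lambda F_+'\subset F_+$ for all $\lambda\in[\lambda_0,1]$.

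For these $\lambda$, the difference $\psi_\lambda(t)-\lambda^{-s}\psi(\lambda t)$ is entire, and it contributes rank $o(p)$ uniformly in $\lambda$. Hence there are $\theta>0$ and infinitely many $j$ such that, on $E'\times F_+'$,
$$\delta_j(\psi_\lambda)\le e^{-(1+\theta)\mathcal I'j}\qquad\text{for all }\lambda\in[\lambda_0,1].$$
Put $k=\lfloor(1+\theta)j\rfloor$. In (17), use (18) for the indices below $j$ and monotonicity for the others. This gives
$$\log V_k(\psi_\lambda)\le-\tfrac12\mathcal I'(k^2+\theta^2j^2)+o(k^2),\qquad\lambda\in[\lambda_0,1].$$

Each $k\times k$ determinant is entire in $\lambda$, and it satisfies (18) with $\mathcal I'$ on $|\lambda|=2$. Apply the two-constants theorem in the disc $|\lambda|<2$ slit along $[\lambda_0,1]$. At $\lambda=0$ it gives
$$\log V_k(\psi_0)\le-\bigl(\tfrac12\mathcal I'+c\bigr)k^2$$
for infinitely many $k$. This contradicts (19) for $(E',F')$. Thus $\liminf R_\infty/p\ge1/\mathcal I$, and Step 1 completes the proof. ∎
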